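\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,bm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\tW}{\mathtt{W}}
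\newcommand{\tV}{\mathtt{V}}
\newcommand{\Enc}{\mathtt{Enc}}

\allowdisplaybreaks

\title{Unclonable Messages: What Is the Asymptotic Capacity of One-Round $X$-Secure $B$-Byzantine $E$-Eavesdropped $U$-Unresponsive $T$-Colluding Symmetric PIR of Quantum States?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We study symmetric private information retrieval (SPIR) of $K$ \emph{unknown quantum states}, each available in a single copy and encoded across $N$ entangled servers. The user follows the protocol, has no prior entanglement with the servers, sends one round of classical queries, and downloads quantum answers. The storage is $X$-secure, $T\geq1$ servers collude, $U$ are unresponsive, and $B$ cooperating Byzantine servers may assist a static or dynamic eavesdropper on $E$ links. We determine the capacity as $K\to\infty$ for all values of these parameters, at zero error and at vanishing error. The threats enter through an effective collusion size $M$ and an effective number of erasures $u$, which is $U+2B$ at zero error and $U+B$ at vanishing error. Let $\Lambda=N+1-2(M+u)$. If $N-M-u>\max\{X,N/2\}$, the capacity is $\Lambda/(2N)$ for $X<N/2$ and odd $N$, $(\Lambda-\Lambda^{-1})/(2N)$ for $X<N/2$ and even $N$, and $(N-X-M-u)/N$ for $X\geq N/2$. Otherwise it is zero. In particular, it is always below $1/2$, even with many honest non-colluding servers, where classical messages are retrieved at rate $1$.

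The converse holds for arbitrary storage codes and server operations, and is within $2N/K$ of the achievable rate for every $K$. The optimal scheme is non-destructive: it encodes the messages separately, and an honest execution leaves the codewords of the undesired messages unchanged. Among non-destructive schemes, the formula is the exact capacity for every $K\geq2$.
\end{abstract}

\section{Introduction}

\subsection{Problem Introduction and Our Contributions}
In most work on quantum private information retrieval (QPIR), the answers are quantum and the messages are classical. Nomeir, Aytekin and Ulukus \cite{alliance} gave achievable rates for this problem under a broad threat model, with secure storage, colluding servers, unresponsive servers, Byzantine servers and eavesdroppers. Their central observation is that a Byzantine server can do harm by revealing too much: it can hand an undesired message to the user, or its query to an eavesdropper. Symmetric privacy then requires that the messages, and the masks that cover the interference, be hidden from the servers themselves.

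If the servers can work without knowing the data, it is natural to ask whether they can serve data that \emph{cannot} be known or copied. We therefore keep the threat model of \cite{alliance}, with one round of classical queries and quantum answers, and let the messages be unknown quantum states. Three new difficulties arise. The messages cannot be replicated, so a converse must cover every way of encoding them. Correctness requires the user to obtain two conjugate observables of the desired message. Finally, a private query has to act on all messages, and acting on a quantum message generally damages it.

Our contributions, for this one-round model, are as follows.
\begin{enumerate}
\item We find the asymptotic capacity ($K\to\infty$) for all $N,X,B,E,U$ and $T\geq1$, for static and dynamic eavesdroppers, at zero and at vanishing error (Theorem~\ref{thm:main}). When positive, it is the harmonic mean of two cross subspace alignment (CSA) rates, one for each of two conjugate bases. It is smaller than $1/2$.
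\item For the converse, we track the entropy of one answer as the storage of more and more servers is revealed. This entropy can drop by at most twice the size of the answer, and monogamy of entanglement limits how much each part of the drop can contribute to retrieval. No linearity or stabilizer structure is assumed.
\item For achievability, the servers run a private read and a private write in superposition, followed by a local step that halves the download. The scheme is non-destructive (Definition~\ref{def:nd}), and it is optimal among non-destructive schemes for every $K\geq2$ (Theorem~\ref{thm:nd}).
\end{enumerate}

\subsection{Related Work}
PIR originates in \cite{chor}. The capacities of classical PIR, SPIR and Byzantine PIR were found in \cite{c_pir}, \cite{c_spir} and \cite{byzantine_tpir}. CSA codes \cite{csa} achieve the rate $(N-X-T-U-2B)/N$ with secure storage and faulty servers \cite{jia_byz}, and they also support private writing \cite{jia_write}. With entangled servers and classical messages, the $T$-colluding symmetric capacity is $\min\{1,2(N-T)/N\}$ \cite{qpir,qtpir}. The $N$-sum box \cite{nsumbox} carries this gain over to CSA codes, and Lu and Jafar \cite{lu_jafar} extend it to unresponsive and Byzantine servers. Byzantine servers and eavesdroppers were combined in \cite{alliance}. Those rates were improved in \cite{byz_spir}, where the Byzantine servers explicitly pool all they hold; we adopt that convention.

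The closest work on quantum messages is by Song and Hayashi \cite{song_qm}; see also \cite{song_legall}. In their blind setting, where one copy of each state exists, they show that a single server needs communication as large as the whole database, and that prior entanglement with the user removes this cost for an honest server. Their two-server protocols are for the visible setting, where the servers know descriptions of the states. Communication-efficient quantum secret sharing \cite{senthoor} minimizes the download of one encoded state, with no index to hide. We know of no published capacity formula for the blind setting with several servers.

We build on several known ideas. The storage is the quantum polynomial code of \cite{aharonov,cgl}. The read and write steps come from \cite{csa,jia_write}, and absorbing interference into a stabilizer comes from \cite{qtpir,nsumbox,lu_jafar}. Running classical protocols in superposition to move quantum states follows Harrow \cite{harrow}. For vanishing error we combine list decoding with authentication, as in \cite{leung,bgg}; the use of authentication against errors at unknown locations goes back to \cite{cgs}. In the converse, the chain rule over messages and the conditioning on storage follow \cite{c_pir,csa}, and complementary sets of servers are paired as in the entropic proof of the quantum Singleton bound \cite{cerf}. The main new ingredients are the step \eqref{step3}, Lemma~\ref{lem:profile}, and the averaging in Section~\ref{sec:finish} that makes the two bounds meet.

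\section{Problem Formulation}\label{sec:model}
All quantum systems are finite-dimensional, and logarithms are in base $2$. The messages $\cW_1,\ldots,\cW_K$ are quantum systems with $\log\dim\cW_k=L\geq1$. Their joint state is arbitrary and unknown, and may be entangled with an outside system. A dealer applies a quantum channel
\begin{align}
\cW_1\cdots\cW_K\longrightarrow\cS_1\cdots\cS_N
\end{align}
and gives $\cS_n$ to the $n$th server. The system $\cS_n$ includes that server's part of any shared randomness or entanglement. Its size is not restricted.

The user wants $\cW_\theta$. Let $\omega$ denote $\theta$ together with the user's private coins, which take finitely many values and are independent of everything else. The user sends a classical query $Q_n=Q_n(\omega)$ to the $n$th server. An honest server applies to $\cS_n$ a channel determined by $Q_n$, and returns an answer $\cA_n$ of fixed dimension at least $2$. The download and the rate are
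\begin{align}
D=\sum_{n=1}^N\log\dim\cA_n,\qquad R=\frac{L}{D}.
\end{align}

The answers of a set $\cU$ of at most $U$ servers are lost, and the user learns $\cU$ after sending the queries. An unknown set $\cB$ of at most $B$ Byzantine servers produces $\cA_\cB$ by an arbitrary joint channel on $\cS_\cB$, which may depend on $Q_\cB$. We call such a choice of $\cB$ and channels an \emph{attack}. The user applies a decoder, determined by $\omega$ and $\cU$, to $\cA_{[N]\setminus\cU}$. For every $\theta$, every $\cU$ and every attack, we require the following.
\begin{itemize}
\item \emph{Correctness with error $\epsilon$.} The channel from $\cW_{[K]}$ to the output of the decoder is within $\epsilon$, in half the diamond norm, of the channel that keeps $\cW_\theta$ and discards the other messages.
\item \emph{$X$-security.} If $|\mathcal{X}|\leq X$, the state of $\cS_{\mathcal{X}}$ does not depend on the state of the messages.
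\item \emph{$T$-privacy.} If $|\cT|\leq T$, the distribution of $Q_\cT$ does not depend on $\theta$.
\item \emph{Symmetric privacy.} The state of $(\omega,\cA_{[N]})$ depends on the state of the messages only through its marginal on $\cW_\theta$.
\item \emph{Eavesdropper security.} If $|\cE_1|,|\cE_2|\leq E$, the state of $(Q_{\cE_1},\cA_{\cE_2})$ depends neither on $\theta$ nor on the state of the messages. For a \emph{static} eavesdropper this is required only when $\cE_1=\cE_2$. For a \emph{dynamic} eavesdropper it is required for all pairs.
\end{itemize}

The zero-error capacity is the supremum of the rates of schemes with $\epsilon=0$. The vanishing-error capacity is the limit, as $\epsilon\downarrow0$, of the supremum of the rates of schemes with error $\epsilon$. An empty supremum is $0$. We write $C_K$ for either capacity.

\begin{definition}[Non-destructive scheme]\label{def:nd}
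A scheme is non-destructive if the following two conditions hold.
\begin{enumerate}
\item The storage is $\cS_n=\cS_{n,0}\cS_{n,1}\cdots\cS_{n,K}$. For $k\geq1$, the codeword $\cS_{[N],k}$ is produced from $\cW_k$ by a separate channel, while $\cS_{[N],0}$ is prepared independently. The $n$th server keeps the registers $\cS_{n,1},\ldots,\cS_{n,K}$ after answering.
\item Let each $\cW_k$ be maximally entangled with a reference $\cR_k$, and let $\mathcal{D}_k$ be the environment of its encoding channel. When all servers answer honestly, the pure state of $\cR_k\mathcal{D}_k\cS_{[N],k}$ is unchanged for every $k\neq\theta$.
\end{enumerate}
\end{definition}

\begin{remark}
As in \cite{alliance}, the user generates the queries honestly, and eavesdropper security is a condition on the state carried by the tapped links. For correctness, an answer that the eavesdropper keeps or disturbs has to be counted in $U$ or $B$.
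\end{remark}

\section{Main Results}
Throughout, $T\geq1$. Define
\begin{align}\label{def:M}
M=\begin{cases}
\max\{T,E\}, & B=0\text{ or }E=0,\\
\max\{T,E+B-1\}, & B,E\geq1,\text{ static eavesdropper},\\
\max\{T,E+B\}, & B,E\geq1,\text{ dynamic eavesdropper},
\end{cases}
\end{align}
and
\begin{align}
u=\begin{cases}U+2B,&\text{zero error},\\ U+B,&\text{vanishing error},\end{cases}
\qquad\qquad \Lambda=N+1-2(M+u).
\end{align}
Set $C=0$ if $N-M-u\leq\max\{X,N/2\}$. Otherwise, set
\begin{align}\label{def:C}
C=\begin{cases}
\dfrac{\Lambda}{2N}, & X<\frac N2,\ N\text{ odd},\\[3mm]
\dfrac{\Lambda-\Lambda^{-1}}{2N}, & X<\frac N2,\ N\text{ even},\\[3mm]
\dfrac{N-X-M-u}{N}, & X\geq\frac N2.
\end{cases}
\end{align}

\begin{theorem}\label{thm:main}
For one-round SPIR of $K\geq2$ quantum messages as defined in Section~\ref{sec:model}, with $T\geq1$, either type of eavesdropper and either error criterion,
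\begin{align}
C\leq C_K\leq C+\frac{2N}{K}.
\end{align}
Hence the asymptotic capacity is $C$. The upper bound also holds without the symmetric privacy requirement.
\end{theorem}

\begin{theorem}\label{thm:nd}
In the setting of Theorem~\ref{thm:main}, the capacity of non-destructive schemes equals $C$ for every $K\geq2$.
\end{theorem}

\begin{remark}
The three cases of \eqref{def:C} have a common form. Let
\begin{align}
h_1&=\max\left\{X,\left\lfloor\tfrac{N-1}{2}\right\rfloor\right\}, & a&=N-M-u-h_1,\label{def:a}\\
h_2&=\max\left\{X,\left\lceil\tfrac{N-1}{2}\right\rceil\right\}, & b&=N-M-u-h_2.\label{def:b}
\end{align}
Then $C>0$ exactly when $b\geq1$, and in that case
\begin{align}\label{harmonic}
C=\frac{2ab}{N(a+b)}.
\end{align}
This is the harmonic mean of the classical CSA rates $a/N$ and $b/N$ for $h_1$-secure and $h_2$-secure storage. Storage security is free as long as $X<N/2$.
\end{remark}

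\begin{remark}
Since $M\geq1$, we always have $C<1/2$. For $T=1$ and $X=B=E=U=0$, the values for $N=3,4,5,6,7,8$ are $\frac13,\frac13,\frac25,\frac25,\frac37,\frac37$. With the same parameters, rate $1$ is achievable for classical messages \cite{qpir}, and trivially for quantum messages without privacy. The loss thus comes from the combination of privacy and quantum data.
\end{remark}

\begin{remark}
For $N=21$, $X=5$, $T=E=B=2$ and $U=1$, the asymptotic zero-error capacity is $3/21$ against a static eavesdropper and $2/21$ against a dynamic one. At vanishing error the values are $5/21$ and $4/21$. The static value of $M$ in \eqref{def:M} can exceed the value $\max\{T,E\}$ used in \cite{alliance}. The reason is that our Byzantine servers pool their queries, so one tapped Byzantine link can leak information about all of them; see Lemma~\ref{lem:M}.
\end{remark}

\section{Preliminaries}
We write $[i:j]=\{i,\ldots,j\}$, $[j]=[1:j]$ and $x^+=\max\{x,0\}$. Vectors are set in bold, and matrices and operators in typewriter font. The superscript $t$ denotes the transpose.

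\subsection{Quantum Information Theory}
Let $S$ be the von Neumann entropy and $I$ the quantum mutual information. We use the chain rule, strong subadditivity and data processing \cite{nielsen}. In particular, $S(A|Y)$ does not decrease when a channel is applied to $Y$. We also use the standard bounds
\begin{align}
|S(A|Y)|\leq\log\dim A,\qquad 0\leq I(Y';A|Y)&\leq2\log\dim A,\label{dimbound}\\
I(A;Y)+I(A;Y')&\leq2S(A),\label{monogamy}
\end{align}
for disjoint systems $A,Y,Y'$. Inequality \eqref{monogamy} is weak monotonicity, and expresses the monogamy of entanglement. Finally, if two states of $AY$ are within $\epsilon\leq1$ in half the trace norm, then their values of $S(A|Y)$ differ by at most $2\epsilon\log\dim A+(1+\epsilon)H_2(\frac{\epsilon}{1+\epsilon})$, where $H_2$ is the binary entropy \cite{winter}.

\subsection{Weyl Operators and Polynomial Codes}
A qudit has a basis indexed by a finite field $\F=\F_q$. Fix a nontrivial additive character $\chi$ of $\F$. On any number of qudits, define
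\begin{align}
\sX(\bm x)\ket{\bm p}=\ket{\bm p+\bm x},\qquad \sZ(\bm z)\ket{\bm p}=\chi(\bm z^t\bm p)\ket{\bm p},\qquad \tW(\bm x,\bm z)=\sX(\bm x)\sZ(\bm z).
\end{align}
The Weyl operators $\tW(\bm v)$ span all operators. They satisfy
\begin{align}
\tW(\bm v)\tW(\bm v')=\chi(\langle\bm v,\bm v'\rangle)\,\tW(\bm v')\tW(\bm v),\qquad \langle(\bm x,\bm z),(\bm x',\bm z')\rangle=\bm z^t\bm x'-\bm x^t\bm z'.
\end{align}
For a set $\cG$ of basis labels, $\ket{\cG}$ denotes the normalized uniform superposition over $\cG$.

\begin{definition}[Polynomial code \cite{aharonov,cgl}]
Let $\alpha_1,\ldots,\alpha_{N'},f\in\F$ be distinct, and let $h<N'$. The polynomial code of degree $h$ at the point $f$ is the isometry
\begin{align}\label{polycode}
\ket{x}\longmapsto q^{-h/2}\sum_{\substack{s\in\F[y]:\ \deg s\leq h\\ s(f)=x}}\ket{s(\alpha_1),\ldots,s(\alpha_{N'})}.
\end{align}
\end{definition}

\section{Achievable Scheme for Quantum Messages}\label{sec:scheme}
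Assume $C>0$, so that $a\geq b\geq1$ in \eqref{def:a}--\eqref{def:b}. Put $N'=h_1+h_2+1\geq N$ and $m=a+b$. Then
\begin{align}\label{identities}
b=h_1+1-M-u-(N'-N),\qquad a=h_2+1-M-u-(N'-N),
\end{align}
and therefore
\begin{align}\label{hbounds}
\max\{X,M+u\}\leq h_1\leq h_2\leq h_1+1.
\end{align}
Let $\F_0$ be a field of odd order at least $N'+2ab$, and let $\F=\F_0(\tau)$ be an extension of degree $m+1$. Each message consists of $2ab$ qudits over $\F$, and each server will send $m$ qudits. The rate is thus \eqref{harmonic}.

\subsection{Storage and Shared Entanglement}
Arrange the $2ab$ positions of a message, which we call \emph{cells}, in two arrays:
\begin{center}
\begin{tabular}{c|ccc}
 & rows & columns & degree\\ \hline
first array & $b$ & $a$ & $h_1$\\
second array & $a$ & $b$ & $h_2$
\end{tabular}
\end{center}
There are $m$ rows and $m$ columns in total, and we number each family by $[m]$. Cell $c$ lies in row $i(c)$ and column $j(c)$. The degree of a cell, row or column is that of its array. By \eqref{def:a}, \eqref{def:b} and \eqref{identities},
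\begin{align}
\text{a row of degree $h$ has }&N-u-M-h\text{ cells},\label{rowsize}\\
\text{a column of degree $h$ has }&h+1-M-u-(N'-N)\text{ cells}.\label{colsize}
\end{align}

Choose distinct elements of $\F_0$, namely $\alpha_1,\ldots,\alpha_{N'}$ and one element $f_c$ for each cell. The dealer encodes cell $c$ of every message by \eqref{polycode}, with the degree of $c$ and the point $f_c$. Share $n\leq N$ goes to the $n$th server, and the remaining $N'-N$ shares are discarded. Let $\Enc$ denote this isometry for one message, with the discarded shares included in its output. The basis labels of the shares at the $n$th server are written $\bm s_n=(\bm s_{n,c})_c$, where $\bm s_{n,c}\in\F^K$ has one entry for each message.

For a row $i$ of degree $h$, let $\cG_i$ be the space of polynomials over $\F$ of degree less than $h+M$. For a column $j$ of degree $h$, let $\cL_j$ be the space of polynomials over $\F$ of degree at most $h-M$ that vanish at $\alpha_{N+1},\ldots,\alpha_{N'}$. All these degrees are less than $N$, so we identify the polynomials with their evaluations at $\alpha_1,\ldots,\alpha_N$. Since $M\geq1$ and $h_2\leq h_1+1$, we have $h_2-M<h_1+M$. Hence
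\begin{align}\label{nesting}
\cL_j\subset\cG_i\qquad\text{for all }i,j\in[m].
\end{align}

The servers share two further registers $\cP$ and $\cP'$, prepared independently of the messages in the states
\begin{align}
\bigotimes_{i=1}^m\ket{\cG_i}\qquad\text{and}\qquad\bigotimes_{j=1}^m\ket{\cL_j},
\end{align}
respectively. The $n$th server holds the $n$th qudit of every factor. Its parts are $\cP_n$ and $\cP'_n$, with basis labels $\bm p_n,\bm p'_n\in\F^m$.

\subsection{Queries and Answers}
Independently for each cell $c$, the user draws a uniformly random $\bm r_c\in\F_0[y]^K$ of degree at most $M$ subject to $\bm r_c(f_c)=\bm e_\theta$, where $\bm e_\theta$ is the $\theta$th unit vector. The user also draws independent uniform keys $\bm k_n\in\F^{2m}$. The queries are
\begin{align}
Q_n=\big((\bm r_c(\alpha_n))_c,\ \bm k_n\big).
\end{align}
From $Q_n$, the server forms a read matrix $\mathtt Q_n$ and a write matrix $\mathtt Q'_n$, defined by
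\begin{align}
(\mathtt Q_n\bm s_n)_i=\sum_{c:\,i(c)=i}\frac{\bm r_c(\alpha_n)^t\bm s_{n,c}}{\alpha_n-f_c},\qquad
(\mathtt Q'_n\bm p'_n)_c=\bm r_c(\alpha_n)\,p'_{n,j(c)}.
\end{align}
It also forms the $m\times m$ matrix
\begin{align}
\mathtt G_n=\mathtt Q_n\mathtt Q'_n+\tau\mathtt I_m.
\end{align}
The determinant of $\mathtt G_n$ is the value at $\tau$ of a monic polynomial of degree $m$ over $\F_0$. Since $\tau$ has degree $m+1$ over $\F_0$, the matrix $\mathtt G_n$ is invertible for every query.

The $n$th server applies the following three permutations of basis labels, in this order:
\begin{align}
\bm p_n&\leftarrow\bm p_n+\mathtt Q_n\bm s_n,\label{step1}\\
\bm s_n&\leftarrow\bm s_n-\mathtt Q'_n\bm p'_n,\label{step2}\\
\bm p'_n&\leftarrow\bm p'_n-\mathtt G_n^{-1}\bm p_n.\label{step3}
\end{align}
It then applies the one-time pad $\tW(\bm k_n)$ to $\cP_n$, and sends $\cP_n$ as its answer. The user removes the pad on receipt.

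Step \eqref{step1} copies the basis value of $\cW_\theta$ into $\cP$, and step \eqref{step2} overwrites that value in the storage. At this point the message can be recovered from $\cP\cP'$. Step \eqref{step3} makes it recoverable from $\cP$ alone, as we now show.

\subsection{The State of the Answers}
Fix $\omega$. Let $\tV$ be the isometry from $\cW_{[K]}$ to all registers, discarded shares included, that consists of the preparation above followed by \eqref{step1}--\eqref{step3} at all $N$ servers. The pads are omitted from $\tV$.

\begin{lemma}\label{lem:factor}
We have $\tV=\tV_\theta\otimes\bigotimes_{k\neq\theta}\Enc$, where $\tV_\theta$ is an isometry from $\cW_\theta$ to $\cP$, $\cP'$ and the shares of $\cW_\theta$. In particular, the scheme is non-destructive.
\end{lemma}

\begin{Proof}
Take a basis input with values $\bm x_k=(x_{k,c})_c$, $k\in[K]$. In each term of the storage superposition, $\bm s_{n,c}=\bm s_c(\alpha_n)$ for a vector polynomial $\bm s_c$ whose degree is at most the degree $h$ of the cell. Since $\bm r_c(f_c)^t\bm s_c(f_c)=x_{\theta,c}$,
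\begin{align}
\frac{\bm r_c(y)^t\bm s_c(y)}{y-f_c}=\frac{x_{\theta,c}}{y-f_c}+\big(\text{a polynomial of degree less than }h+M\big).
\end{align}
The polynomial part lies in $\cG_{i(c)}$. Therefore \eqref{step1} turns $\ket{\cG_i}$ into $\ket{\bm d_i(\bm x_\theta)+\cG_i}$, where
\begin{align}
\bm d_i(\bm x_\theta)=\Big(\sum_{c:\,i(c)=i}\frac{x_{\theta,c}}{\alpha_n-f_c}\Big)_{n\in[N]}.
\end{align}
This state is the same in all terms of the storage superposition.

Next, fix a term $\lambda=(\lambda_j)_j\in\cL=\prod_j\cL_j$ of the state of $\cP'$. Step \eqref{step2} subtracts from $\bm s_c$ the polynomial $\bm r_c\lambda_{j(c)}$. This polynomial has degree at most $h$, vanishes at the points of the discarded shares, and equals $\lambda_{j(c)}(f_c)\bm e_\theta$ at $f_c$. Write $\lambda(\bm f)=(\lambda_{j(c)}(f_c))_c$. The state after the two steps is
\begin{align}\label{twosteps}
\Big(\bigotimes_{k\neq\theta}\Enc\ket{\bm x_k}\Big)\otimes\Big(\bigotimes_{i=1}^m\ket{\bm d_i(\bm x_\theta)+\cG_i}\Big)_{\cP}\otimes\frac{1}{\sqrt{|\cL|}}\sum_{\lambda\in\cL}\Enc\ket{\bm x_\theta-\lambda(\bm f)}\otimes\ket{\lambda}_{\cP'}.
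\end{align}
Step \eqref{step3} acts only on $\cP\cP'$, and the lemma follows by linearity.
\end{Proof}

\begin{lemma}\label{lem:logical}
There are an $\F$-linear space $\cV=\cV_{\sX}\oplus\cV_{\sZ}$ of Weyl labels on $\cP$, and a linear map $\pi=\pi_{\sX}\oplus\pi_{\sZ}$ from $\cV$ to the Weyl labels on $\cW_\theta$, with the following properties.
\begin{enumerate}
\item For all $\bm v\in\cV$, we have $\tW(\bm v)\tV=\tV\,\tW(\pi\bm v)$.
\item For every $\cJ\subset[N]$ with $|\cJ|\leq u$, the restriction of $\pi$ to the labels that vanish on $\cP_\cJ$ is onto.
\end{enumerate}
\end{lemma}

\begin{Proof}
We begin with the $\sX$ operators. For $\lambda\in\cL$, let $\bm\lambda_n=(\lambda_j(\alpha_n))_j\in\F^m$. Consider shifting the labels $(\bm s_n,\bm p_n,\bm p'_n)$ of every server, before the three steps, by
\begin{align}
(\mathtt Q'_n\bm\lambda_n,\ \tau\bm\lambda_n,\ \bm\lambda_n).
\end{align}
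As in the previous proof, the first component acts on the storage as the encoded operator $\sX(\lambda(\bm f))$ on $\cW_\theta$. The second component fixes the state of $\cP$ by \eqref{nesting}, and the third fixes the state of $\cP'$. The three steps are linear, and they transform this shift successively into
\begin{align}
(\mathtt Q'_n\bm\lambda_n,\ \mathtt G_n\bm\lambda_n,\ \bm\lambda_n),\qquad(\bm 0,\ \mathtt G_n\bm\lambda_n,\ \bm\lambda_n),\qquad(\bm0,\ \mathtt G_n\bm\lambda_n,\ \bm0).
\end{align}
The last shift acts on $\cP$ alone. Thus
\begin{align}
\sX\big((\mathtt G_n\bm\lambda_n)_n\big)\,\tV=\tV\,\sX(\lambda(\bm f)).
\end{align}
Let $\cV_{\sX}$ consist of the vectors $(\mathtt G_n\bm\lambda_n)_n$. Such a vector determines $\lambda$, and $\pi_{\sX}$ sends it to $\lambda(\bm f)$. Now prescribe arbitrary values of $\lambda_j$ at the points $f_c$ of column $j$, and zeros at $\alpha_n$ for $n\in\cJ\cup[N+1:N']$. By \eqref{colsize}, these are at most $h-M+1$ interpolation conditions, so they can be met in $\cL_j$. This proves the second property for $\pi_{\sX}$.

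For the $\sZ$ operators, let $\cV_{\sZ}=\prod_i\cG_i^\perp$, and for $\bm z=(z_{n,i})\in\cV_{\sZ}$ define
\begin{align}
(\pi_{\sZ}\bm z)_c=\sum_{n=1}^N\frac{z_{n,i(c)}}{\alpha_n-f_c}.
\end{align}
Step \eqref{step3} does not change $\bm p_n$, so \eqref{twosteps} gives $\sZ(\bm z)\tV=\tV\,\sZ(\pi_{\sZ}\bm z)$. Consider a function $\sum_{c:\,i(c)=i}x_c/(y-f_c)+g(y)$ with $g\in\cG_i$. By \eqref{rowsize}, its numerator over the common denominator has degree less than $N-u$. Its values at the points $\alpha_n$ with $n\in[N]\setminus\cJ$ therefore determine it. Consequently, every linear functional of the coefficients $x_c$ is a linear functional of these values, and this functional vanishes on $\cG_i$. This proves the second property for $\pi_{\sZ}$.
\end{Proof}

\section{Decoding the Byzantine Errors}\label{sec:decoding}
The user replaces each missing answer by $\ket{\bm0}$. The honest operations are local unitaries. We may therefore describe any execution as $\tV$ followed by a channel on the registers of the servers in $\cU\cup\cB$.

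The first property in Lemma~\ref{lem:logical}, applied to all scalar multiples of $\bm v$, implies that $\langle\bm v,\bm v'\rangle=\langle\pi\bm v,\pi\bm v'\rangle$ on $\cV$. Hence the operators $\tW(\bm v)$ with $\bm v\in\ker\pi$ form an Abelian group that fixes the image of $\tV$. The user measures this group. The outcome, or \emph{syndrome}, is a linear functional $\sigma$ on $\ker\pi$, and we write $\Pi_\sigma$ for its projector.

Fix a linear right inverse $\iota=\iota_{\sX}\oplus\iota_{\sZ}$ of $\pi$. The operators $\tW(\iota\bm w)$ commute with every $\Pi_\sigma$, and they multiply like the Weyl operators $\tW(\bm w)$ of one message. They are thus the Weyl operators of a tensor factor $\widehat\cW$ of $\cP$. For a Weyl error $\bm\xi$ on $\cP$, define its syndrome $\sigma(\bm\xi)$ and its logical part $\bar{\bm\xi}$ by
\begin{align}
\sigma(\bm\xi)(\bm v)=\langle\bm v,\bm\xi\rangle\quad(\bm v\in\ker\pi),\qquad\langle\bm w,\bar{\bm\xi}\rangle=\langle\iota\bm w,\bm\xi\rangle\quad\text{for all }\bm w.
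\end{align}

\begin{lemma}\label{lem:syndrome}
Let $\cJ\subset[N]$ with $|\cJ|\leq u$.
\begin{enumerate}
\item Two errors supported on $\cP_\cJ$ with the same syndrome have the same logical part.
\item Let $\mathtt F$ be a Kraus operator on the registers of the servers in $\cJ$. If $\Pi_\sigma\mathtt F\tV\neq0$, then some error $\bm\xi$ supported on $\cP_\cJ$ has syndrome $\sigma$, and
\begin{align}\label{kraus}
\Pi_\sigma\mathtt F\tV=\tW(\bar{\bm\xi})\otimes\mathtt F'.
\end{align}
Here the first factor maps $\cW_\theta$ to $\widehat\cW$, and $\mathtt F'$ maps the other messages to all remaining systems.
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $\bm\xi$ be supported on $\cP_\cJ$ and have zero syndrome. By Lemma~\ref{lem:logical}, each $\iota\bm w$ is the sum of an element of $\ker\pi$ and a label that vanishes on $\cP_\cJ$. Both are orthogonal to $\bm\xi$, so $\bar{\bm\xi}=\bm0$. This proves the first part.

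For the second part, expand $\mathtt F=\sum_{\bm\xi}\tW(\bm\xi)\otimes\mathtt F_{\bm\xi}$, where $\bm\xi$ is supported on $\cP_\cJ$ and $\mathtt F_{\bm\xi}$ acts outside $\cP$. In $\Pi_\sigma\mathtt F\tV$, only the terms with $\sigma(\bm\xi)=\sigma$ survive, and they share one logical part $\bar{\bm\xi}$. Hence, for all $\bm w$,
\begin{align}
\tW(\iota\bm w)\,\Pi_\sigma\mathtt F\tV=\chi(\langle\bm w,\bar{\bm\xi}\rangle)\,\Pi_\sigma\mathtt F\tV\,\tW(\bm w).
\end{align}
It follows that $\tW(\iota\bar{\bm\xi})^\dagger\Pi_\sigma\mathtt F\tV$ intertwines each Weyl operator of $\cW_\theta$ with the same operator of $\widehat\cW$. Since these span all operators, it has the form $\mathtt I\otimes\mathtt F'$.
\end{Proof}

\subsection{Zero Error: $u=U+2B$}
By \eqref{kraus} with $\cJ=\cU\cup\cB$, the register $\widehat\cW$ holds $\cW_\theta$ up to $\tW(\bar{\bm\xi})$, where $\bm\xi$ is supported on $\cP_{\cU\cup\cB}$ and has the observed syndrome. The user finds any set $\cB'$ of at most $B$ servers and any error $\bm\xi'$ on $\cP_{\cU\cup\cB'}$ with this syndrome. Since $|\cU\cup\cB\cup\cB'|\leq u$, Lemma~\ref{lem:syndrome} gives $\bar{\bm\xi}'=\bar{\bm\xi}$. Applying $\tW(\bar{\bm\xi}')^\dagger$ to $\widehat\cW$ recovers the message exactly.

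\subsection{Vanishing Error: $u=U+B$}
Run several independent copies of the scheme in parallel, so that each stored message has an even number $\ell>4$ of qudits. Lemmas~\ref{lem:factor} and~\ref{lem:logical} are preserved under tensor products. Hence Lemma~\ref{lem:syndrome} holds for the combined scheme, including for attacks that act jointly on the copies.

Each set $\cB'$ of at most $B$ servers now gives at most one logical error consistent with the syndrome. The user thus has a list of at most $2^N$ \emph{candidates}, which contains the true logical error. By \eqref{kraus}, the distribution of the syndrome depends only on the state of the other stored messages. We select the right candidate with a purity testing code in the style of \cite{barnum}, and protect its key with the quadratic tag of \cite{cabello}.

For $\kappa\in\F$, define two nonzero vectors of length $\ell-2$,
\begin{align}
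\bm z_\kappa=(\kappa^i)_{i=0}^{\ell-3},\qquad\bm x_\kappa=\big((-1)^i\kappa^{\ell-3-i}\big)_{i=0}^{\ell-3}.
\end{align}
They are orthogonal because $\ell$ is even. The subspace fixed by $\sZ(\beta\bm z_\kappa)$ and $\sX(\beta\bm x_\kappa)$ for all $\beta\in\F$ therefore encodes $\ell-4$ qudits. The actual messages now have $\ell-4$ qudits. For each of them, the dealer draws an independent uniform $\kappa$, encodes the message into this subspace, appends $\ket{\kappa,\kappa^2}$, and stores the resulting $\ell$ qudits as before. The key $\kappa$ of the desired message is independent of the list and of the true logical error.

The user first measures the last two qudits of $\widehat\cW$ in the computational basis. For each candidate, the user subtracts its shift and tests whether the result has the form $(\kappa',\kappa'^2)$. The true candidate passes, with $\kappa'=\kappa$. A candidate that gives $(\kappa+\delta,\kappa^2+\delta')$ with $\delta\neq0$ passes only if $2\delta\kappa+\delta^2=\delta'$. As $q$ is odd, this has probability $1/q$. The user therefore learns $\kappa$, except with probability at most $2^N/q$.

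The user then measures the two checks. If the true error on the first $\ell-2$ qudits is $(\bm x,\bm z)$, this reveals $\bm z_\kappa^t\bm x$ and $\bm x_\kappa^t\bm z$ without disturbing the state. A candidate that differs from $(\bm x,\bm z)$ on these qudits predicts the same values only if $\kappa$ is a root of a fixed nonzero polynomial of degree at most $\ell-3$. The user undoes any candidate with the correct prediction and inverts the inner encoding. For every input, the output is exact outside an event of probability at most $2^N\ell/q$, so the error is at most $2^N\ell/q$.

The rate is $(1-4/\ell)C$. Taking $\ell$ large, and then $\F_0$ large, gives rates that approach $C$ with vanishing error. The inner encoding acts on each message separately, so the scheme remains non-destructive.

\section{Proofs}\label{sec:proofs}

\subsection{Security and Privacy of the Scheme}
The next three lemmas hold for every state of the stored qudits and for any number of parallel copies. They therefore cover both error criteria.

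\begin{lemma}\label{lem:security}
The shares of any $h_1$ servers are in a state that does not depend on the messages. The queries of any $M$ servers have a distribution that does not depend on $\theta$. In particular, the scheme is $X$-secure and $T$-private.
\end{lemma}

\begin{Proof}
Let $|\cJ|\leq h_1$, and consider one qudit encoded with degree $h\in\{h_1,h_2\}$ at a point $f$. Some polynomial of degree at most $h$ vanishes at $\alpha_n$ for all $n\in\cJ$ and takes any prescribed value at $f$. Thus each encoded $\sX$ operator can be applied outside $\cJ$. Counting the discarded shares, at least $N'-h_1\geq h+1$ shares lie outside $\cJ$, and they determine $s(f)$ linearly. Thus each encoded $\sZ$ operator can also be applied outside $\cJ$. An observable on the shares in $\cJ$ therefore pulls back to an operator that commutes with all Weyl operators of the messages, which is a scalar.

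For the queries, any $M$ evaluations of $\bm r_c$ at points other than $f_c$ are independent and uniform, whatever the value of $\bm r_c(f_c)$. The keys are independent of $\theta$.
\end{Proof}

\begin{lemma}
The scheme has symmetric privacy under every attack.
\end{lemma}

\begin{Proof}
Fix $\omega$. The answers are obtained by a channel from $\cP$ and the registers of the servers in $\cB$, taken after $\tV$. By Lemma~\ref{lem:factor}, these systems consist of some outputs of $\tV_\theta$ and the shares at $\cB$ of the other messages. By \eqref{hbounds}, $|\cB|\leq u\leq h_1$. Lemma~\ref{lem:security} then shows that the channel from the other messages to these shares is constant. Hence the state of the answers depends only on the marginal of $\cW_\theta$.
\end{Proof}

\begin{lemma}
The scheme is secure against the eavesdropper under every attack.
\end{lemma}

\begin{Proof}
Let $\cJ=\cE_1\cup\cB$ if $\cE_2$ meets $\cB$, and let $\cJ=\cE_1$ otherwise. By \eqref{def:M}, $|\cJ|\leq M$; in the static case this uses $|\cE_1\cup\cB|\leq E+B-1$ when $\cE_1=\cE_2$ meets $\cB$. Every server $n\in\cE_2\setminus\cJ$ is honest, and its key $\bm k_n$ affects the eavesdropper's view only through the pad on $\cA_n$. After averaging over these keys, the answers $\cA_{\cE_2\setminus\cJ}$ are maximally mixed and in tensor product with the rest of the view. The rest of the view is obtained by a channel from $(Q_\cJ,\cS_\cJ)$. Since $M\leq h_1$, Lemma~\ref{lem:security} shows that it depends neither on $\theta$ nor on the messages.
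\end{Proof}

Together with Sections~\ref{sec:scheme} and~\ref{sec:decoding}, this proves the lower bounds in both theorems.

\subsection{Converse: Consequences of the Requirements}
We now consider an arbitrary scheme with error $\epsilon$. Let each $\cW_k$ be maximally entangled with a reference $\cR_k$, and let $\theta$ be uniform on $[K]$. Define
\begin{align}
\gamma=2\epsilon+(1+\epsilon)H_2\Big(\frac{\epsilon}{1+\epsilon}\Big).
\end{align}
Then $\gamma=0$ at zero error, and $\gamma\to0$ as $\epsilon\to0$. We assume $\gamma<1$.

\begin{lemma}\label{lem:M}
If $|\cT|\leq M$, the distribution of $Q_\cT$ does not depend on $\theta$.
\end{lemma}

\begin{Proof}
For $|\cT|\leq\max\{T,E\}$ this is required directly. Otherwise $B,E\geq1$, and we can write $\cT=\cE_1\cup\cB$ with $|\cE_1|\leq E$ and $1\leq|\cB|\leq B$. In the static case we can also arrange that $\cE_1$ meets $\cB$. In both cases there is thus an admissible $\cE_2$ that contains some $n\in\cB$.

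Fix a value $q_\cB$ of $Q_\cB$. Consider the attack in which server $n$ sends $\ket1$ if $Q_\cB=q_\cB$, and $\ket0$ otherwise. Eavesdropper security implies that $\mathbb P(Q_{\cE_1}=q_{\cE_1},\,Q_\cB=q_\cB\mid\theta)$ does not depend on $\theta$, for every $q_{\cE_1}$. Since $q_\cB$ was arbitrary, the lemma follows.
\end{Proof}

From now on, $\cA_n$ denotes an honest answer. For disjoint sets $\cI,\cJ$, an expression that contains $\cS_\cI\cA_\cJ$ refers to the state in which the servers in $\cJ$ have answered and those in $\cI$ have not acted. Relabel the servers in a uniformly random order, independent of $\omega$. We write $\bar S$ and $\bar I$ for quantities that are evaluated for fixed $\omega$ and a fixed order, \emph{with $\cR_{[\theta-1]}$ added to the conditioning}, and then averaged over both. For example,
\begin{align}
\bar I(\cR_\theta;\cA_\cJ|\cS_\cI)=\mathbb E\big[I(\cR_\theta;\cA_\cJ|\cS_\cI\cR_{[\theta-1]})\big].
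\end{align}
These averages depend on the disjoint sets of servers involved only through their sizes.

\begin{lemma}\label{lem:decode}
If $|\cJ|\geq N-u$, then $\bar I(\cR_\theta;\cA_\cJ)\geq(2-\gamma)L$.
\end{lemma}

\begin{Proof}
The references are in a product state, so $I(\cR_\theta;\cA_\cJ|\cR_{[\theta-1]})\geq I(\cR_\theta;\cA_\cJ)$. It suffices to bound the average of the right side for each $\theta$ and each set $\cJ$.

For vanishing error, partition the complement of $\cJ$ as $\cU\cup\cB$, and let the servers in $\cB$ send a fixed state. The output of the decoder is then obtained from $(\omega,\cA_\cJ)$. Together with $\cR_\theta$, it is within $\epsilon$ of a maximally entangled state. The claim follows from data processing, the continuity bound, $L\geq1$, and the independence of $\cR_\theta$ from the user's coins.

For zero error, partition the complement of $\cJ$ as $\cU\cup\cB_1\cup\cB_2$ with $|\cB_1|,|\cB_2|\leq B$. The identity is an extreme point of the set of channels, so decoding is exact for each $\omega$ of positive probability. Fix such an $\omega$. Let $\{\mathtt K_i\}$ be Kraus operators of the honest channel $\cW_\theta\to\cA_{[N]\setminus\cU}$, with the other messages maximally mixed. Let $\{\mathtt D_l\}$ be Kraus operators of the decoder. For a unitary $\mathtt F$ on $\cA_{\cB_1}$ or on $\cA_{\cB_2}$, correctness makes every $\mathtt D_l\mathtt F\mathtt K_i$ a scalar. Hence, for unitaries $\mathtt F_1$ on $\cA_{\cB_1}$ and $\mathtt F_2$ on $\cA_{\cB_2}$,
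\begin{align}
\mathtt K_i^\dagger\mathtt F_1^\dagger\mathtt F_2\mathtt K_j=\sum_l(\mathtt D_l\mathtt F_1\mathtt K_i)^\dagger(\mathtt D_l\mathtt F_2\mathtt K_j)
\end{align}
is a scalar. The products $\mathtt F_1^\dagger\mathtt F_2$ span all operators on $\cA_{\cB_1\cup\cB_2}$. These are the Knill--Laflamme conditions \cite{kl} for the erasure of $\cA_{\cB_1\cup\cB_2}$. Thus $\cW_\theta$ is exactly recoverable from $\cA_\cJ$, and $I(\cR_\theta;\cA_\cJ)=2L$.
\end{Proof}

In particular, no scheme exists if $u\geq N$ or $X\geq N$, and we exclude these cases. Define
\begin{align}\label{def:eta}
\eta=\begin{cases}0,&\text{if the scheme is non-destructive},\\ 2D/K,&\text{otherwise}.\end{cases}
\end{align}

\begin{lemma}\label{lem:useless}
If $\cI$ and $\cJ$ are disjoint and $|\cJ|\leq M$, then $\bar I(\cR_\theta;\cA_\cJ|\cS_\cI)\leq\eta$.
\end{lemma}

\begin{Proof}
Fix the order of the servers. The state of $\cR_{[K]}\cS_\cI\cA_\cJ$ depends on $\omega$ only through $Q_\cJ$, which is independent of $\theta$ by Lemma~\ref{lem:M}. The average over $\omega$ is therefore
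\begin{align}\label{chain}
\frac1K\,\mathbb E_{Q_\cJ}\sum_{k=1}^KI(\cR_k;\cA_\cJ|\cS_\cI\cR_{[k-1]})=\frac1K\,\mathbb E_{Q_\cJ}\,I(\cR_{[K]};\cA_\cJ|\cS_\cI)\leq\frac{2D}{K},
\end{align}
where the inequality is \eqref{dimbound}.

Now suppose that the scheme is non-destructive. Fix $k$ and a value of $Q_\cJ$ of positive probability. Since $K\geq2$, Lemma~\ref{lem:M} shows that this value arises from some $\omega$ of positive probability whose index is not $k$. Run all servers honestly on this $\omega$, with their channels dilated to isometries. Afterwards $\cR_k\mathcal D_k\cS_{[N],k}$ is in its original pure state, so it is in tensor product with the collection $\mathcal Y$ of all other systems. By inverting the isometries of the servers in $\cI$, we obtain $\cS_\cI\cA_\cJ\cR_{[k-1]}$ from $\cS_{\cI,k}\mathcal Y$. Hence
\begin{align}
I(\cR_k;\cS_\cI\cA_\cJ\cR_{[k-1]})\leq I(\cR_k;\cS_{\cI,k}\mathcal Y)=I(\cR_k;\cS_{\cI,k})\leq I(\cR_k;\cS_\cI\cR_{[k-1]}).
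\end{align}
The last step holds because the state of $\cR_k\cS_{\cI,k}$ is the same before and after the execution. Thus every term on the left side of \eqref{chain} is zero.
\end{Proof}

\subsection{Converse: The Entropy Profile of an Answer}
For $0\leq j\leq N$, the chain rule gives
\begin{align}
\phi(j):=\bar I(\cR_\theta;\cS_{[j]})=\frac1K\,\mathbb E\,I(\cR_{[K]};\cS_{[j]}).
\end{align}
By $X$-security, and by \eqref{monogamy} applied to $\cR_{[K]}$ and two complementary sets of servers,
\begin{align}\label{phi}
\phi(X)=0,\qquad\phi(j)+\phi(N-j)\leq2L.
\end{align}
The next lemma bounds how much the answers can add to the storage of $j$ servers. Its strength is that the same numbers $\Delta_i$ serve for all $j$. Put $\nu=N-M-u$ and $w_i=(\nu-i)^+$.

\begin{lemma}\label{lem:profile}
There are $\Delta_0,\ldots,\Delta_{N-1}\geq0$ with $\sum_i\Delta_i\leq2D/N$ such that, for all $0\leq j\leq N$,
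\begin{align}\label{profile}
(2-\gamma)L\leq\phi(j)+\sum_{i=j}^{N-1}w_i\Delta_i+N\eta.
\end{align}
\end{lemma}

\begin{Proof}
For $0\leq i\leq\nu$, define
\begin{align}
g(i)=\bar S\big(\cA_{i+M}\,\big|\,\cS_{[i]}\cA_{[i+1:i+M-1]}\big).
\end{align}
This is the average entropy of one answer, given the storage of $i$ other servers and the answers of $M-1$ further servers. By strong subadditivity and the symmetry of the random order, $g$ is non-increasing. By \eqref{dimbound}, $|g(i)|\leq D/N$. Set $\Delta_i=g(i)-g(i+1)$ for $0\leq i<\nu$, and $\Delta_i=0$ for all other $i$. These numbers are non-negative and sum to at most $2D/N$.

For fixed $\omega$, the answer of a server is obtained from its storage by a channel. Lemma~\ref{lem:decode} and data processing therefore give
\begin{align}\label{start}
(2-\gamma)L\leq\bar I(\cR_\theta;\cS_{[j]}\cA_{[j+1:N-u]})=\phi(j)+\bar I(\cR_\theta;\cA_{[j+1:N-u]}|\cS_{[j]}).
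\end{align}
If $j\geq\nu$, the last term involves at most $M$ answers. It is then at most $\eta$ by Lemma~\ref{lem:useless}, and \eqref{profile} holds.

Let $j<\nu$. By the chain rule, and Lemma~\ref{lem:useless} for the first $M$ answers,
\begin{align}\label{split}
\bar I(\cR_\theta;\cA_{[j+1:N-u]}|\cS_{[j]})\leq\eta+\sum_{i=j+1}^{\nu}\bar I\big(\cR_\theta;\cA_{i+M}\,\big|\,\cS_{[j]}\cA_{[j+1:i+M-1]}\big).
\end{align}
The $i$th summand is a difference of two conditional entropies. In the first, we drop all but $M-1$ of the conditioning answers, and obtain
\begin{align}
\bar S\big(\cA_{i+M}\,\big|\,\cS_{[j]}\cA_{[j+1:i+M-1]}\big)\leq g(j).
\end{align}
In the second, we replace the answers $\cA_{[j+1:i]}$ by the storage from which they are computed:
\begin{align}
\bar S\big(\cA_{i+M}\,\big|\,\cR_\theta\cS_{[j]}\cA_{[j+1:i+M-1]}\big)
&\geq\bar S\big(\cA_{i+M}\,\big|\,\cR_\theta\cS_{[i]}\cA_{[i+1:i+M-1]}\big)\\
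&=g(i)-\bar I\big(\cR_\theta;\cA_{i+M}\,\big|\,\cS_{[i]}\cA_{[i+1:i+M-1]}\big)\\
&\geq g(i)-\bar I\big(\cR_\theta;\cA_{[i+1:i+M]}\,\big|\,\cS_{[i]}\big)\\
&\geq g(i)-\eta.
\end{align}
The last step is Lemma~\ref{lem:useless}. The right side of \eqref{split} is thus at most
\begin{align}
\sum_{i=j+1}^\nu\big(g(j)-g(i)\big)+(\nu-j+1)\eta=\sum_{i=j}^{\nu-1}(\nu-i)\Delta_i+(\nu-j+1)\eta.
\end{align}
Since $M\geq1$, we have $\nu-j+1\leq N$. Substituting into \eqref{start} proves \eqref{profile}.
\end{Proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:nd}}\label{sec:finish}
We show that every scheme satisfies
\begin{align}\label{final}
(1-\gamma)L\leq CD+N\eta.
\end{align}
In view of \eqref{def:eta}, dividing by $D$ and taking $\epsilon=0$ or $\epsilon\to0$ then gives the upper bounds in both theorems. Symmetric privacy is not used anywhere in the converse.

\paragraph{Case 1: $X\geq N/2$.} Here $w_X=NC$. Take $j=X$ in \eqref{profile}. Since $\phi(X)=0$ and $w_i$ is non-increasing, we get $(2-\gamma)L\leq2CD+N\eta$, which implies \eqref{final}.

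\paragraph{Case 2: $X<N/2$.} We average \eqref{profile} over a random value of $j$. For $0\leq i\leq N-1$, write $i'=N-1-i$ and define
\begin{align}
G(i)=\frac{w_{i'}}{w_i+w_{i'}},
\end{align}
with $G(i)=1/2$ if $w_i=w_{i'}=0$. As $i$ grows, $w_i$ does not increase and $w_{i'}$ does not decrease, so $G$ is non-decreasing. If both vanish for some $i$, then $G$ takes only the values $0$, $1/2$ and $1$, in this order, so the convention preserves monotonicity. Hence there is a random variable $J\in\{0,\ldots,N\}$ with $\mathbb P(J\leq i)=G(i)$ for $i<N$. Since $G(i)+G(i')=1$, the variables $J$ and $N-J$ have the same distribution. By \eqref{phi}, $\mathbb E\,\phi(J)\leq L$. Averaging \eqref{profile} over $j=J$ gives
\begin{align}\label{averaged}
(1-\gamma)L\leq\sum_{i=0}^{N-1}w_iG(i)\,\Delta_i+N\eta\leq\frac{2D}{N}\max_iw_iG(i)+N\eta.
\end{align}

If $w_i=0$ or $w_{i'}=0$, then $w_iG(i)=0$. Otherwise $\nu>\max\{i,i'\}\geq\lfloor N/2\rfloor$, so $\nu>N/2$ and $C$ is given by one of the first two lines of \eqref{def:C}. Moreover, $w_i$ and $w_{i'}$ are then positive integers with sum $2\nu-N+1=\Lambda$. Their product is at most $\Lambda^2/4$. When $N$ is even, $\Lambda$ is odd, and the product is at most $(\Lambda^2-1)/4$. For both parities,
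\begin{align}
w_iG(i)=\frac{w_iw_{i'}}{\Lambda}\leq\frac{NC}{2}.
\end{align}
Substituting into \eqref{averaged} gives \eqref{final}, and completes the proof of both theorems. \mbox{$\blacksquare$}

\end{document}
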